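# How Much Independence Does Stochastic Dual Coordinate Ascent Need? A Threshold for Ridge Regression

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic Dual Coordinate Ascent (SDCA) gains a digit of accuracy every $O(n+\kappa)$ steps when its $n$ examples are accessed in fully random order, where $\kappa$ is the condition number. Large-scale implementations use pseudo-random orders instead. In this paper, we study SDCA for ridge regression when each epoch uses a fresh $k$-wise independent order, with or without replacement. For every fixed $k$ and every $\kappa\ge n$, we construct a sparse dataset and an exactly $k$-wise independent order on which SDCA is slower by a polynomial factor in $n$. In addition, we prove an upper bound for all such orders. For $\kappa\ge n$ and $k\ge3$, the worst-case slowdown lies between $n^{\Omega(2^{-k/2}/k)}$ and $n^{O(2^{-k/2})}$, up to constant factors. In this regime, $(2+o(1))\log_2\log_2 n$-wise independence is therefore necessary and sufficient to guarantee the random-order rate.

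## 1. INTRODUCTION

The convergence guarantee of SDCA [12] assumes that each example is drawn independently of all earlier ones. Such access is expensive for data on disk. Tran, Hosseini, Xiao, Finley and Bilenko [15] replaced it with a pseudo-random iterator and observed good convergence. They asked for a theory of convergence under imperfect randomness, and suggested that quasi-random sequences might perform as well as random ones.

A standard measure of pseudo-randomness is equidistribution in $k$ dimensions. Its exact form is $k$-wise independence: any $k$ entries of the order have the same joint law as in a fully random order. This paper determines how far that property can replace true randomness. We consider ridge regression with features in the unit ball, and orders that are redrawn independently in each epoch.

First, we show that no fixed $k$ is enough when $\kappa\ge n$. There are $k$-wise independent orders, including permutations, that slow SDCA by a factor $n^{\Omega(2^{-k/2}/k)}$ in both primal and dual suboptimality. Each example in the hard dataset has at most four non-zero features. Since the squared loss is smooth, the $(n+\kappa)$ guarantee for smooth losses in [12, 15] cannot be extended to all $k$-wise independent orders, even on a single thread.

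Our second contribution shows that this exponent is right up to a factor $O(k)$. For ridge regression, every $(2j+3)$-wise independent order has slowdown $O(n^{2^{-j}})$, so two further degrees of independence take a square root of the bound. Together, the results locate the threshold at $(2+o(1))\log_2\log_2 n$ for $\kappa\ge n$. The upper bound improves with stronger regularization, and for $\kappa=O(\sqrt n)$ it shows that 3-wise independence suffices.

## 2. PRELIMINARIES

Let $x_1,\dots,x_n$ be feature vectors with $\|x_i\|\le1$, let $y\in\mathbb R^n$ be the responses, and let $\lambda>0$. The primal and dual objectives are

$$P(w)=\frac1n\sum_i(w^Tx_i-y_i)^2+\frac\lambda2\|w\|^2,\qquad D(\alpha)=\frac1n\sum_i\Big(\alpha_iy_i-\frac{\alpha_i^2}4\Big)-\frac\lambda2\|w(\alpha)\|^2,$$

where $w(\alpha)=\frac1{\lambda n}\sum_i\alpha_ix_i$. Their optima satisfy $w^\star=w(\alpha^\star)$.

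SDCA starts at $\alpha=0$, and each step maximizes $D$ exactly over one coordinate. An epoch consists of $n$ steps. We write $\alpha^{(K)}$ and $w^{(K)}=w(\alpha^{(K)})$ for the iterates after $K$ epochs. Throughout, $O(\cdot)$ hides only absolute constants.

### 2.1 Quadratic Structure

The squared loss is 2-smooth, so the condition number of [15] is $\kappa=2/\lambda$. Let $G$ be the Gram matrix of the features, and define

$$\sigma=\frac n{n+\kappa},\qquad \nu=\frac\kappa{n+\kappa},\qquad A=\sigma I+\nu G.$$

Then $\alpha^\star=2\sigma A^{-1}y$. For the error $e=\alpha^\star-\alpha$, we have

$$D(\alpha^\star)-D(\alpha)=\frac{e^TAe}{4n\sigma},\qquad P(w(\alpha))-D(\alpha)=\frac{\|Ae\|^2}{4n\sigma^2}.\tag{1}$$

In particular, the duality gap is at most $1+\kappa$ times the dual suboptimality. Independent sampling multiplies the expected dual suboptimality by at most $\exp(-\sigma)$ per epoch [12]. A *slowdown* of $\Lambda$ means that the rate $\sigma$ is replaced by $\sigma/\Lambda$.

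Each step acts on $e$ as an orthogonal projection for the inner product $\langle e,e'\rangle_A=e^TAe'$. Suppose an epoch starts with error $e$ and visits $i_1,\dots,i_n$. Let $M$ be the lower triangular matrix with $M_{tr}=A_{i_ti_r}$ for $r\le t$. The updates $\delta_1,\dots,\delta_n$ and the final error $e^+$ satisfy

$$(M\delta)_t=(Ae)_{i_t},\qquad e^+=e-\sum_t\delta_t\mathbf 1_{i_t},\qquad \|e\|_A^2-\|e^+\|_A^2=\sum_tA_{i_ti_t}\delta_t^2,\tag{2}$$

where $\mathbf 1_i$ is the $i$-th coordinate vector.

### 2.2 Characterizing Pseudo-Random Orders

We consider two sampling modes. *With replacement*, the reference order consists of $n$ independent uniform indices. *Without replacement*, it is a uniform permutation.

**Definition 1.** A random order $(i_1,\dots,i_n)$ is *$k$-wise independent* if its entries at any set of at most $k$ positions have the same joint law as in the reference order. Without replacement, the order must also be a permutation.

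Different epochs always use independent draws of the order.

## 3. SLOWING DOWN SDCA

In this section, we first describe the hard examples and their order, and then state the lower bound.

The dual variables move slowly if the weight vector already predicts each label when it arrives. We arrange this while any $k$ examples still look independent. The weights are grouped into layers of planar registers, each of which follows a hidden rotating phase. Registers in layer 0 predict the labels. Each layer is steered, in many small steps, by examples that link it to the next layer. The top layer never moves. Any dependence among the examples has to pass from a label to the top layer and back to another label, which takes more than $k$ examples.

Let $k=2j+3$ with $j\ge0$, and let $B\ge16$ be an integer. Set

$$N_\ell=B^{2^{\ell+1}-\ell-2}\quad(0\le\ell\le j+1),\qquad N=1+B\sum_\ell N_\ell,$$

$$W=N^{4k+2},\qquad L=(j+2)W,\qquad T=LN^2,\qquad q=4N.$$

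Note that $\max(16,k)\le N\le B^{2^{j+2}}$.

There are $L$ *registers*, arranged in layers $0,\dots,j+1$ of $W$ registers each. A register is a copy of $\mathbb C=\mathbb R^2$, with inner product $\operatorname{Re}(\bar zz')$. We write $z[v]$ for the vector with entry $z$ in register $v$ and zeros elsewhere. A *phase* is a $q$-th root of unity.

The distribution $\mathcal X$ of examples $(a,y)$ is given below. All registers and phases $\omega,\omega'$ are chosen independently and uniformly from the stated ranges.

| Kind | Probability | Registers | $a$ | $y$ |
|---|---|---|---|---|
| labeled (level 0) | $B/N$ | $v$ in layer 0 | $1[v]$ | $\operatorname{Re}\omega$ |
| link of level $\ell=1,\dots,j+1$ | $BN_\ell/N$ | $v$ in layer $\ell-1$, $v'$ in layer $\ell$ | $(\omega[v]-\omega'[v'])/\sqrt2$ | 0 |
| anchor | $1/N$ | any $v$ | $\omega[v]$ | 0 |

Thus $\|a\|=1$, $\mathbb E[ya]=0$ and $\mathbb E[y^2]=B/(2N)$.

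A step of level $\ell$ is a *read* of its register in layer $\ell$. A link is also a *turn* of its lower register. A read of $v$ is *ready* if $v$ is in the top layer, or if $v$ has had at least four turns since its previous read (since the start, for a first read).

---

**Algorithm 1: Planted segment of length $T$**

1. **Skeleton.** For each $t\le T$, draw independently from $\mathcal X$ the kind and level of step $t$. Unless it is an anchor, also draw its registers.
2. **Trajectories.** Give each register $v$ an independent uniform phase $\zeta_v(0)$. For each ready read below the top layer, draw a fresh uniform phase. Move $\zeta_v$ to that phase during the $r$ turns since the previous read. Use rotations between phases by angles of at most $\pi/r+2\pi/q$ in absolute value, depending only on $r$ and the ratio of the two endpoints. At all other times, $\zeta_v$ is constant.
3. **Selection.** A labeled step is *planted* if its read is ready. A link is *planted* if its read is ready and it lies on no cycle of length at most $k$ in the multigraph of all links of the skeleton.
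4. **Output.** For a planted labeled step, set $\omega=\zeta_v(t)$. For a planted link, draw a uniform phase $\varphi$ and a uniform sign $b$, and choose $\chi$ to be $\zeta_v(t-1)$ or $\zeta_v(t)$ by a fair coin. Set
$$\omega=\chi\varphi,\qquad \omega'=\zeta_{v'}(t)\,\varphi^{b}.$$
For every other step, draw the remaining data independently as in $\mathcal X$.

---

The dataset consists of copies of the examples of $\mathcal X$, rescaled and given one extra feature. An epoch is assembled mostly from planted segments. The following theorem describes the outcome (see the proof in Section 8.1).

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $k\ge3$, $n$ and $\lambda>0$ satisfy*

$$\Lambda:=\nu^2\,n^{c\,2^{-k/2}/k}\ge2C.$$

*Then there is a ridge regression dataset of $n$ examples, with $\|x_i\|\le1$, $|y_i|\le1$ and at most four non-zero features per example, and in each sampling mode a $k$-wise independent order, such that for every even $K$,*

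$$\mathbb E\big[P(w^{(K)})-P(w^\star)\big]\ge\frac{G_0}4\Big(1-\frac{C\sigma}\Lambda\Big)^{2K},\qquad \mathbb E\big[D(\alpha^\star)-D(\alpha^{(K)})\big]\ge\frac{G_0}2\Big(1-\frac{C\sigma}\Lambda\Big)^{2K}.$$

*Here $G_0=P(0)-D(0)>0$ is the initial duality gap.*

The dual objective never decreases. Hence, for small $\epsilon$, reaching an expected duality gap of $\epsilon G_0$ takes $\Omega(\Lambda(n+\kappa)\log(1/\epsilon))$ steps. When $\kappa\ge n$, we have $\nu\ge1/2$, and $\Lambda$ is polynomial in $n$ for every fixed $k$.

## 4. SUFFICIENT INDEPENDENCE

Each layer in Section 3 adds two degrees of independence and roughly squares the number of links needed per label. The next theorem shows that this doubly exponential cost is unavoidable (see the proof in Section 8.2).

**Theorem 3.** *There is an absolute constant $C$ with the following property. For every $j\ge0$, every ridge regression dataset with $\|x_i\|\le1$, and every $(2j+3)$-wise independent order in either sampling mode,*

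$$\mathbb E\big[D(\alpha^\star)-D(\alpha^{(K)})\big]\le\Big(1-\frac{\sigma}{C\,(1+\nu^2n^{2^{-j}})}\Big)^K\big[D(\alpha^\star)-D(0)\big].$$

The proof applies equally to Gauss–Seidel on any positive definite matrix with unit diagonal and smallest eigenvalue $\sigma<1$, with $\nu=1-\sigma$. Substituting into the two theorems gives the threshold.

**Corollary 4.** *Consider ridge regression with $\|x_i\|\le1$ and $\kappa\ge n$, in either sampling mode. If*

$$k\ge2\lceil\log_2\log_2n\rceil+3,$$

*then every $k$-wise independent order has slowdown $O(1)$. If*

$$k\le2\log_2\log_2n-2\log_2\log_2\log_2n-\omega(1),$$

*then the worst-case slowdown tends to infinity with $n$.*

The factor $\nu^2$ appears in both theorems. In the setting $\lambda\sim1/\sqrt n$ highlighted in [15], we have $\nu^2n=O(1)$, so 3-wise independence retains the random-order rate. More generally, a constant $k$ suffices whenever $\kappa\le n^{1-\delta}$ for a fixed $\delta>0$.

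Suitable orders are cheap to generate. If $n$ is a prime power and $k\le n$, the values of a random polynomial of degree less than $k$ over $\mathbb F_n$ form a $k$-wise independent order with replacement [5].

## 5. RELATED WORK

Sun and Ye [14] showed that cyclic coordinate descent can be slower than independent sampling by a factor of order $n^2$. Uniform permutations were analyzed on structured quadratics in [6, 7]. Recently, Li and Sun [8] proved that uniform permutations match independent sampling on all smooth strongly convex functions. Their induction requires the rest of the permutation to stay uniform after every prefix. Their function class is larger than ours and their constants are better. For quadratics, Theorem 3 obtains the same order of convergence from marginals on $O(\log\log n)$ positions.

The closest bound that applies under limited independence is due to Oswald and Zhou [9]. They bound the slowdown of shuffled Gauss–Seidel by $(1+\lambda_{\max}(A))^2$, using an average that involves only three indices at a time. Our upper bound starts from the same triangular system (2), and tests it against random vectors of higher degree built from Hoeffding's decomposition [4]. Their planar example also exhibits the mechanism behind our construction: slowly rotating projections dissipate little energy.

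Tu et al. [16] showed that a fixed partition can slow block Gauss–Seidel. Shuffling within fixed blocks, as in [15], is in general not even pairwise independent, so Theorem 3 does not cover that scheme.

Independence thresholds are a classical subject in hashing [10, 11]. We know of no earlier lower bound for coordinate ascent under $k$-wise independence with $k\ge2$. Our hidden phases resemble angular synchronization [13]. Hiding global structure on a graph with few short cycles is familiar from integrality gaps [3], and correcting nearly uniform marginals to exact ones is studied in [1, 2].

## 6. CONCLUSIONS AND FUTURE WORK

We have shown that for ridge regression with $\kappa\ge n$, the independence needed to guarantee the random-order rate of SDCA is $(2+o(1))\log_2\log_2n$. A factor $O(k)$ remains between the exponents in Theorems 2 and 3. Our upper bound is limited to quadratic objectives, and the threshold for logistic loss is open. Finally, the slow orders are specially constructed. A particular quasi-random generator may still be fast, but a proof of this must use more than its marginals in a fixed dimension.

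## 8. APPENDIX

### 8.1 Proof of Theorem 2

We need four lemmas. Throughout, $k=2j+3$, and $(a_t,y_t)$ denotes the example at step $t$.

**Lemma 5.** *Any $k$ steps of Algorithm 1 are independent, each with law $\mathcal X$.*

*Proof.* The skeleton has the correct law. Condition on it, on the signs $b$, and on the coins that select $\chi$. The remaining data of unplanted steps are independent of everything else.

Define the *signature* of a planted labeled step as $\psi=\zeta_v(t)$, and that of a planted link as $\psi=\zeta_{v'}(t)\chi^{-b}$. For planted links, the phases $\omega=\chi\varphi$ are independent, uniform, and independent of the trajectories, and $\omega'=\psi\omega^b$. It therefore suffices to show that any set $J$ of at most $k$ planted steps has independent uniform signatures. By induction on $|J|$, we only need one member of $J$ whose signature is uniform given the others. Take a member of highest level.

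If its level is at most $j$, then $J$ contains no turn of the register it reads. Other reads of that register in $J$ are ready and have their own fresh phases. Its fresh phase therefore affects no other signature, and the claim follows.

Otherwise it is a link of level $j+1$. The links in $J$ form a forest, so deleting this link splits its tree into two sides. Suppose both sides contain a register read by a labeled step of $J$. Then the two sides contain at least $j$ and $j+1$ links, respectively. Counting the two labeled steps and the deleted link gives $|J|\ge2j+4>k$. So one side contains no such register.

On that side, multiply each entire trajectory $\zeta_v$ by a constant phase $g_v$. Choose this phase arbitrarily at the endpoint of the deleted link, and extend it along the tree by $g_{v'}=g_v^b$. The trajectories are independent and each has a rotation-invariant law, so their joint law is preserved. The operation multiplies the chosen signature by an arbitrary phase and fixes the other signatures in $J$. This proves the claim. ∎

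Let $\mathcal H$ be the $\sigma$-field generated by the skeleton and the trajectories. Given $\mathcal H$, the steps are independent.

**Lemma 6.** *There are $\mathcal H$-measurable vectors $m_0,\dots,m_T$ with $m_0=m_T=0$, and scalars $u_t$ determined by $\mathcal H$ and the randomness of step $t$, such that $\mathbb E[u_ta_t\mid\mathcal H]=m_t-m_{t-1}$ and*

$$\mathbb E\sum_{t\le T}\big[u_t^2+(y_t-\langle a_t,m_{t-1}\rangle)^2\big]=O\Big(\frac{T\ln B}N\Big).\tag{3}$$

*Proof.* Let $Z$ be the number of anchors. If $i$ anchors have occurred by time $t$, set

$$h_t=\min\{1,\ i/L,\ (Z-i)/L\},\qquad m_t=h_t\sum_v\zeta_v(t)[v].$$

Call the summand in (3) the *cost* of step $t$. We use the identity $\mathbb E[2\operatorname{Re}(\bar\omega z)\,\omega]=z$ for a uniform phase $\omega$.

*Anchors.* Take $u_t=2L(h_t-h_{t-1})\operatorname{Re}(\bar\omega\zeta_v(t))$. Averaging over $v$ and $\omega$ gives the required mean. The cost is $O(1)$.

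*Labeled steps.* Take $u_t=0$. The cost is zero if the step is planted and $h_t=1$, and is $O(1)$ otherwise.

*Unplanted links.* Take $u_t=2\sqrt2\,h_t\operatorname{Re}\big(\bar\omega(\zeta_v(t)-\zeta_v(t-1))\big)$. The mean is correct in register $v$. It vanishes in $v'$ because $\omega'$ is independent of $\omega$. The cost is $O(1)$.

*Planted links.* Let $\vartheta\in[-\pi/2,\pi/2]$ be the angle from $\zeta_v(t-1)$ to $\zeta_v(t)$. Take $u_t=4\sqrt2\,h_t\tan(\vartheta/2)\operatorname{Im}\varphi$. Since $\mathbb E[\varphi\operatorname{Im}\varphi]=\mathrm i/2$, the mean in register $v$ is

$$\mathrm i\,h_t\tan(\vartheta/2)\big(\zeta_v(t-1)+\zeta_v(t)\big)=h_t\big(\zeta_v(t)-\zeta_v(t-1)\big).$$

The mean in $v'$ vanishes because $\mathbb E[\varphi^b\operatorname{Im}\varphi]=\mathbb E[\operatorname{Re}\varphi\operatorname{Im}\varphi]=0$. Moreover, $\operatorname{Re}(\bar\omega\chi)=\operatorname{Re}(\overline{\omega'}\zeta_{v'}(t))$, so $|\langle a_t,m_{t-1}\rangle|\le|\zeta_v(t-1)-\chi|\le|\vartheta|$. The cost is $O(\vartheta^2)$.

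We now sum the costs. The expected number of anchors is $T/N$. A labeled step has $h_t<1$ only before the $L$-th anchor or after the $L$-th anchor from the end. The expected number of such steps is at most $2LN=2T/N$.

A step links a given pair of registers with probability at most $W^{-2}$. The expected number of cycles of length $r$ is therefore at most $(LT/W^2)^r\le N^{4r}$. Hence, in expectation, at most $k^2N^{4k}\le T/N$ links lie on cycles of length at most $k$.

The remaining costs come from rotations and from reads that are not ready. Consider a read below the top layer, preceded by $r$ turns since the previous read. If it is ready, those turns have $\sum\vartheta^2=O(1/r+r/q^2)$. Otherwise $r\le3$. The remaining cost is thus

$$O\Big(T/q^2+\sum_{\text{reads}}\frac1{1+r}\Big).$$

First reads contribute at most $L\le T/N$ to the sum. Charge every other read to the preceding read of its register, and continue the skeleton beyond time $T$. After a read in layer $\ell\le j$, the number of turns before the next read satisfies $\Pr(r=i)=p(1-p)^i$, with $p=N_\ell/(N_\ell+N_{\ell+1})$. Consequently,

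$$\mathbb E\frac1{1+r}=\frac{N_\ell}{N_{\ell+1}}\ln\Big(1+\frac{N_{\ell+1}}{N_\ell}\Big)\le\frac{N_\ell}{N_{\ell+1}}\,2^{\ell+1}\ln B.$$

Layer $\ell$ has $TBN_\ell/N$ reads in expectation, and $N_\ell^2/N_{\ell+1}=B^{-\ell-1}$. The total is at most $(2T\ln B/N)\sum_\ell(2/B)^\ell$, which proves (3). ∎

The next lemma turns this control of conditional means into control of an actual path.

**Lemma 7.** *Let $(a_t,y_t,u_t)_{t\le n}$ be bounded and adapted to a filtration $(\mathcal F_t)$, with $\|a_t\|=1$. Suppose that $m_t=m_{t-1}+\mathbb E[u_ta_t\mid\mathcal F_{t-1}]$ and $m_0=m_n=0$. Define $s_0=0$ and*

$$d_t=u_t-\langle a_t,s_{t-1}-m_{t-1}\rangle,\qquad s_t=s_{t-1}+d_ta_t.$$

*Then*

$$\mathbb E\Big[\|s_n\|^2+\|d\|^2+\sum_t(y_t-\langle a_t,s_{t-1}\rangle)^2\Big]=O\Big(\mathbb E\sum_t\big[u_t^2+(y_t-\langle a_t,m_{t-1}\rangle)^2\big]\Big).$$

*Proof.* Put $f_t=s_t-m_t$, $\rho_t=\langle a_t,f_{t-1}\rangle$ and $\xi_t=u_ta_t-\mathbb E[u_ta_t\mid\mathcal F_{t-1}]$. Then $f_t=f_{t-1}-\rho_ta_t+\xi_t$, so

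$$\|f_t\|^2\le\|f_{t-1}\|^2-\tfrac12\rho_t^2+2\langle f_{t-1},\xi_t\rangle+3\|\xi_t\|^2.$$

Taking expectations and summing gives $\mathbb E\|f_n\|^2+\frac12\sum_t\mathbb E\rho_t^2\le3\sum_t\mathbb Eu_t^2$. The lemma follows from $s_n=f_n$, $d_t=u_t-\rho_t$ and $\langle a_t,s_{t-1}\rangle=\langle a_t,m_{t-1}\rangle+\rho_t$. ∎

We now assemble an epoch. The law $\mathcal X$ is uniform on a multiset of size $S=(j+2)NW^2q^2$, whose elements we call *types*. By choosing uniformly and independently among equal types, Algorithm 1 produces a $k$-wise independent uniform sequence of types.

Assume $n\ge N^{46k}$. Since $T\le N^{4k+5}$ and $S\le N^{8k+9}$, this implies

$$n\ge16N^4T^2S^3.\tag{4}$$

Form $n$ examples by taking $R=\lfloor n/S\rfloor$ copies of each type, together with $n-RS$ extra copies of one anchor type.

**Lemma 8.** *In each sampling mode there is a $k$-wise independent order of these examples with the following property. Each block of $T$ consecutive steps is either declared, before it is drawn, to be a fresh run of Algorithm 1, or is drawn in some other way. The expected number of steps outside the fresh runs is at most $4n/N$.*

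*Proof.* We first generate the types, one block at a time. Let $\mu$ be the conditional law of the next block under the reference order, given the types so far. Let $U$ be the uniform law on sequences of $T$ types. Call the block *eligible* if $\mu\ge(1-1/N)U$ pointwise.

For an eligible block, run Algorithm 1 with probability $1-1/N$. With the remaining probability, sample from the probability law $N(\mu-(1-1/N)U)$. Sample ineligible blocks, and the final incomplete block, from the reference law. In every case, the block is supported on the support of $\mu$. By Lemma 5, it has the same marginals as $\mu$ on any $k$ positions.

Say that a function has degree at most $k$ if it is a sum of functions of at most $k$ positions. Under the reference law, conditioning on a prefix does not increase the degree. This is immediate with replacement. Without replacement, the probability of $r$ specified later types is a polynomial of degree $r$ in the remaining counts, and each count has degree one. We can therefore replace the blocks by reference blocks, from last to first, without changing the expectation of any function of degree at most $k$.

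Next, assign copies to the occurrences of each type uniformly, with or without replacement as appropriate. The resulting order is $k$-wise independent.

With replacement, every type has probability at least $(1-S/n)/S$, so all complete blocks are eligible by (4).

Without replacement, consider a block that begins with $n'\ge n/N$ positions left. Suppose every type has at least $(1-\frac1{2NT})n'/S$ copies left. By (4), each of the next $T$ draws then gives each type conditional probability at least $(1-\frac1{NT})/S$, so the block is eligible. By pairwise independence, each remaining count has mean at least $(1-S/n)n'/S$ and variance at most $n'$. Chebyshev's inequality and a union bound show that the supposition fails with probability at most $16N^2T^2S^3/n'\le1/N$.

Steps outside the fresh runs come from four sources: the mixing coin, these failures, blocks with $n'<n/N$, and the incomplete block. Each contributes at most $n/N$ in expectation. ∎

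*Proof of Theorem 2.* If $k$ is even, replace it by $k+1$, which only affects the constant $c$. Set $B=\lfloor n^{1/(46k2^{j+2})}\rfloor$. For $c$ small enough and $C$ large enough, the hypothesis gives $B\ge16$ and $1\le\Lambda\le\nu^2\sqrt B$. Hence $n\ge N^{46k}$ and $\kappa\ge\nu n\ge8N$.

**The dataset.** Index the examples above by $i$, and let $y\in\mathbb R^n$ be their label vector. Then $\sum_iy_ia_i=0$ and $\|y\|^2\ge nB/(4N)$. Define

$$x_i=\big(a_i/\sqrt2,\ \theta y_i\big),\qquad\theta^2=\frac n{\kappa\|y\|^2}\le\frac12.$$

With $\hat y=y/\|y\|$, we obtain

$$A=\sigma(I+\hat y\hat y^T)+\tfrac\nu2\big(\langle a_i,a_{i'}\rangle\big)_{i,i'}.$$

It follows that $Ay=2\sigma y$, $\alpha^\star=y$, $A_{ii}\ge1/2$ and $G_0=\|y\|^2/n$.

The last coordinate of $w^\star-w(\alpha)$ is $\theta y^Te/(\lambda n)$. The $\lambda$-strong convexity of $P$ and equation (1) therefore give

$$P(w(\alpha))-P(w^\star)\ge\frac{(\hat y^Te)^2}{4n},\qquad D(\alpha^\star)-D(\alpha)\ge\frac{(\hat y^Te)^2}{2n}.\tag{5}$$

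**One epoch.** Use the order of Lemma 8. Take $u_t$ and $m_t$ from Lemma 6 in the fresh runs, and set them to zero elsewhere. Each of the other steps costs at most 1.

Let $\mathcal F_{t-1}$ contain the randomness used for the types before step $t$. Let it also contain the mixing coin of the block containing step $t$ and, for a fresh run, its field $\mathcal H$. Lemma 7 gives $d$ and $s$, which do not depend on the assignment of copies, with

$$\mathbb E\Big[\|s_n\|^2+\|d\|^2+\sum_t(y_t-\langle a_t,s_{t-1}\rangle)^2\Big]=O\Big(\frac{n\ln B}N\Big).\tag{6}$$

Define $Q(g)=g^TM^{-1}g$. The matrix $M+M^T$ is the sum of the positive semidefinite matrix $(A_{i_ti_r})_{t,r}$ and its diagonal, so $z^TMz\ge\|z\|^2/4$ for every $z$. Thus $Q$ is a nonnegative quadratic form, with $Q(Mz)=z^TMz$ and $Q(g)\le4\|g\|^2$.

Let $\mathbf y=(y_{i_t})_t$ and $z=2d/\nu$. Let $F$ be lower triangular, with $F_{tr}=1\{i_t=i_r\}+\hat y_{i_t}\hat y_{i_r}$ for $r\le t$. Then

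$$(Mz)_t=\langle a_t,s_{t-1}\rangle+d_t+\frac{2\sigma}\nu(Fd)_t,\qquad z^TMz=\frac{\|s_n\|^2+\|d\|^2}\nu+\frac{4\sigma}{\nu^2}d^TFd,$$

and

$$Q(\mathbf y)\le2z^TMz+8\|\mathbf y-Mz\|^2.\tag{7}$$

Without replacement, $\|F\|\le2$.

With replacement, consider the event that each type occurs at most twice as often as it has copies. By Chebyshev's inequality, this event fails with probability at most $S/R\le1/N$. Its failure contributes at most $4n/N$ to $\mathbb EQ(\mathbf y)$. On the event, the second summand of $F$ has Frobenius norm at most $\sum_t\hat y_{i_t}^2\le2$. For the first summand, consider a type with $R'$ copies and $n'\le2R'$ occurrences. Averaging over the assignment of copies, with all sums restricted to these occurrences, gives

$$\mathbb E\sum_t\Big(\sum_{r<t}1\{i_r=i_t\}d_r\Big)^2\le\Big(\frac{n'}{R'}+\frac{n'^2}{R'^2}\Big)\sum_rd_r^2\le6\sum_rd_r^2.$$

So on this event, the conditional mean of $\|Fd\|^2$ is $O(\|d\|^2)$.

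In both modes, (6) and (7) now yield $\mathbb EQ(\mathbf y)=O(n\ln B/(\nu^2N))$.

Let $\Pi$ be the random linear map $e\mapsto e^+$ of the epoch. By (2), $\langle y,y-\Pi y\rangle_A=4\sigma^2Q(\mathbf y)$. Since $\ln B\le\sqrt B$, for $C$ large enough we have

$$\beta:=1-\frac{\mathbb E\langle y,\Pi y\rangle_A}{\langle y,y\rangle_A}=\frac{2\sigma\,\mathbb EQ(\mathbf y)}{\|y\|^2}=O\Big(\frac{\sigma\ln B}{\nu^2B}\Big)\le\frac{C\sigma}\Lambda.$$

**Many epochs.** Finally, reverse the whole order with probability $1/2$. This preserves $k$-wise independence. Reversal replaces $\Pi$ by its $A$-adjoint, so $\beta$ is unchanged and the mean map $\bar\Pi$ becomes $A$-self-adjoint.

The mean error after $K$ epochs is $\bar\Pi^Ky$. For even $K$, the spectral theorem and Jensen's inequality give

$$\langle y,\bar\Pi^Ky\rangle_A\ge(1-\beta)^K\langle y,y\rangle_A.$$

Because $Ay=2\sigma y$, the error $e$ after $K$ epochs satisfies

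$$\mathbb E(\hat y^Te)^2\ge(\mathbb E\,\hat y^Te)^2\ge(1-\beta)^{2K}\|y\|^2.$$

Substituting into (5) proves the theorem. ∎

### 8.2 Proof of Theorem 3

Apart from the symbols of Section 2, the notation in this subsection is independent of the lower bound. We test (2) against a random vector $u$ of low degree. The vector has $j$ layers of corrections, each of which damps the sampling noise left by the preceding layer.

**Normalization.** Exact coordinate steps are invariant under diagonal rescaling. Since $A_{ii}\le1$, we can rescale to unit diagonal and assume

$$A_{ii'}=\sigma_i1\{i=i'\}+\langle z_i,z_{i'}\rangle,\qquad\sigma\le\sigma_i\le1,\qquad\|z_i\|^2=1-\sigma_i\le\nu.$$

Fix the error $e$ at the start of an epoch. Define

$$v(t)=A\exp(-tA)e,\qquad\Phi=\int_0^1v(t)^TAe\,dt=e^TA(I-\exp(-A))e.$$

Comparing eigenvalues gives

$$\Phi\ge\frac\sigma2\|e\|_A^2,\qquad\varepsilon_0:=\int_0^1\|v(t)\|^2dt\le\Phi.\tag{8}$$

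**Marks.** We encode the order by $n$ marks $p_r^*=(\tau_r,I_r)\in[0,1]\times\{1,\dots,n\}$. The examples $I_r$ are processed in increasing order of $\tau_r$.

- With replacement, $I_r=i_r$, and the $\tau_r$ are independent and uniform on $[(r-1)/n,r/n)$.
- Without replacement, $I_r=r$. We sort $n$ independent uniform times and give the $t$-th smallest to example $i_t$.

In both cases, any $2j+3$ marks are independent. Their laws $\mu_r$ have densities satisfying $\sum_r\mu_r(t,i)=1$ for every $i$ and almost every $t$.

A *chain* is a tuple $\Gamma=(r_1,\dots,r_\ell)$ of distinct indices, with $1\le\ell\le j+1$. Write $\mu_\Gamma$ for the product of their laws, and set

$$H_\Gamma(t)=\sum_{r\notin\Gamma}\sum_i\mu_r(t,i)z_iz_i^T,\qquad\text{so that}\quad0\preceq H_\Gamma(t)\preceq n\nu I.$$

For a function $f$ of $p=(p_1,\dots,p_\ell)$, where $p_s=(t_s,i_s)$, define its centered evaluation

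$$[f]_\Gamma=\int f(p)\prod_{s=1}^\ell\big(\mathrm{Dirac}_{p^*_{r_s}}-\mu_{r_s}\big)(dp_s).$$

For fully independent marks, $[f]_\Gamma$ has mean zero in each of its marks, and $\mathbb E[f]_\Gamma^2\le\int f^2d\mu_\Gamma$. Chains with different underlying sets give orthogonal terms. At most $\ell!$ chains share a set of size $\ell$, so

$$\mathbb E\Big(\sum_\Gamma[f_\Gamma]_\Gamma\Big)^2\le\sum_\Gamma|\Gamma|!\int f_\Gamma^2\,d\mu_\Gamma.\tag{9}$$

**The test vector.** Let $\eta_1,\dots,\eta_j>0$ be parameters, and let $\eta_{j+1}=0$. We define scalars $f_\Gamma(p)$ and vectors $Y_\Gamma(t;p)$ recursively, starting from $f_{(r)}(p_1)=v_{i_1}(t_1)$. For $|\Gamma|=\ell$, let $Y_\Gamma(t;p)=0$ when $t\ge t_\ell$. When $t<t_\ell$, let it solve

$$Y_\Gamma(t;p)=f_\Gamma(p)z_{i_\ell}-\eta_\ell\int_t^{t_\ell}H_\Gamma(s)Y_\Gamma(s;p)\,ds.\tag{10}$$

For $\ell\le j$ and $r\notin\Gamma$, put

$$f_{(\Gamma,r)}(p,p_{\ell+1})=-\eta_\ell\langle z_{i_{\ell+1}},Y_\Gamma(t_{\ell+1};p)\rangle.$$

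Thus $Y_\Gamma(t;p)$ vanishes unless $t<t_\ell<\dots<t_1$. Finally, define

$$X_\Gamma(t)=[Y_\Gamma(t;\cdot)]_\Gamma,\qquad X_0(t)=\sum_iz_i\int_t^1v_i(s)\,ds,$$

$$u_r=v_{I_r}(\tau_r)-\sum_{\Gamma\not\ni r}\eta_{|\Gamma|}\langle z_{I_r},X_\Gamma(\tau_r)\rangle.$$

For every realization of the marks,

$$\sum_{r:\ \tau_r>t}u_rz_{I_r}=X_0(t)+\sum_\Gamma X_\Gamma(t).\tag{11}$$

To verify this, write the $r$-th summand as an integral against $\mathrm{Dirac}_{p_r^*}$, and split this measure into $\mu_r$ and its centered part. The $\mu_r$ parts sum to

$$X_0(t)-\sum_\Gamma\eta_{|\Gamma|}\int_t^1H_\Gamma X_\Gamma.$$

The centered parts give one term $[f_\Gamma z_{i_\ell}1\{t_\ell>t\}]_\Gamma$ for each chain $\Gamma$, whose last index is $r$. By (10), this term equals $X_\Gamma(t)+\eta_{|\Gamma|}\int_t^1H_\Gamma X_\Gamma$. The integrals cancel, which proves (11).

**Reduction to second moments.** Index the updates by marks, and let $c_r=\sum_{r':\tau_{r'}\ge\tau_r}A_{I_rI_{r'}}u_{r'}$. Equation (2) gives

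$$\sum_ru_r(Ae)_{I_r}=\sum_rc_r\delta_r.$$

By (11),

$$c_r=u_r+\langle z_{I_r},X_0(\tau_r)\rangle+\sum_{\Gamma\not\ni r}\langle z_{I_r},X_\Gamma(\tau_r)\rangle+\sum_{\Gamma\ni r}\langle z_{I_r},X_\Gamma(\tau_r)\rangle+\sigma_{I_r}\!\!\sum_{\substack{\tau_{r'}>\tau_r\\I_{r'}=I_r}}\!\!u_{r'}.\tag{12}$$

Every term is a sum of functions of mark $r$ and at most $j+1$ other marks. Hence $\mathbb Ec_r^2$ and $\mathbb E[u_r(Ae)_{I_r}]$ depend only on joint laws of at most $2j+3$ marks. We may compute both as if all marks were independent.

The correction terms in $u_r$ have mean zero given mark $r$, so $\mathbb E\sum_ru_r(Ae)_{I_r}=\Phi$. The Cauchy–Schwarz inequality gives

$$\Phi^2\le\mathbb E\sum_r\delta_r^2\cdot\mathbb E\sum_rc_r^2.\tag{13}$$

**Energy estimates.** For $1\le\ell\le j+1$, define

$$\varepsilon_{\ell-1}=\sum_{|\Gamma|=\ell}\int f_\Gamma^2\,d\mu_\Gamma,\qquad V_\ell=\sum_{|\Gamma|=\ell}\int\!\!\int_0^1Y_\Gamma^TH_\Gamma Y_\Gamma\,dt\,d\mu_\Gamma.$$

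For $\ell=1$, this agrees with $\varepsilon_0$ in (8). Equation (10) implies $\frac d{dt}\|Y_\Gamma\|^2=2\eta_\ell Y_\Gamma^TH_\Gamma Y_\Gamma$ for almost every $t<t_\ell$. In particular, $\|Y_\Gamma\|^2\le\nu f_\Gamma^2$. We obtain

$$V_\ell\le\frac{\nu\varepsilon_{\ell-1}}{2\eta_\ell},\qquad\varepsilon_\ell=\eta_\ell^2V_\ell\quad(1\le\ell\le j),\qquad V_{j+1}\le n\nu^2\varepsilon_j.\tag{14}$$

We now bound the second moment of each of the five terms in (12), summed over $r$.

1. Conditioning on mark $r$ and applying (9) gives $\sum_r\mathbb Eu_r^2\le\sum_{\ell=0}^j\ell!\,\varepsilon_\ell$.

2. Let $\bar v(t)=\int_t^1v(s)\,ds$. The second term contributes $\int_0^1\|(A-\operatorname{diag}(\sigma_i))\bar v(t)\|^2dt$. This is at most $4\varepsilon_0$, because $\|A\bar v(t)\|\le\|v(t)\|$ and $\|\bar v(t)\|^2\le\varepsilon_0$.

3. By (9), the third term contributes at most $\sum_{\ell=1}^{j+1}\ell!\,V_\ell$.

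4. If $r\in\Gamma$, the Dirac mass at mark $r$ contributes nothing to $X_\Gamma(\tau_r)$, since all times in the chain must exceed $\tau_r$. What remains is integrated against $-\mu_r$ and centered in the other marks. Condition on mark $r$. The argument for (9), Jensen's inequality, and $\langle z_i,Y_\Gamma\rangle^2\le\nu^2f_\Gamma^2$ bound the contribution by $\nu^2\sum_{\ell=1}^{j+1}\ell\cdot\ell!\,\varepsilon_{\ell-1}$.

5. The last term vanishes without replacement. With replacement, $u_{r'}$ depends only on marks $r',\dots,n$. The vector $\xi_r=\sum_{r'>r}u_{r'}\mathbf 1_{I_{r'}}$ is therefore independent of $I_r$, and the term has second moment at most $\mathbb E\|\xi_r\|^2/n$. Split each summand of $\xi_r$ into its conditional mean given the later marks and a reverse martingale difference. The differences contribute at most $\sum_{r'}\mathbb Eu_{r'}^2$ in second moment. Each conditional mean has expected squared norm at most $\mathbb Eu_{r'}^2/n$, so their sum obeys the same bound. The last term thus contributes at most $4\sum_{r'}\mathbb Eu_{r'}^2$.

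**Choice of parameters.** Set

$$\theta=n^{-2^{-j}},\qquad b_\ell=\frac{\theta^{2^\ell-1}}{((\ell+1)!)^2},\qquad\eta_\ell=\frac{2b_\ell}{\nu b_{\ell-1}}\quad(1\le\ell\le j).$$

Then (14) gives $\varepsilon_\ell\le b_\ell\varepsilon_0$ for $0\le\ell\le j$, and

$$V_\ell\le\frac{\nu^2\varepsilon_0}\theta\cdot\frac{(\ell+1)^2}{4(\ell!)^2}\quad(1\le\ell\le j),\qquad V_{j+1}\le\frac{\nu^2\varepsilon_0}\theta\cdot\frac1{((j+1)!)^2}.$$

All the sums in the five estimates are bounded uniformly in $j$ by constant multiples of $\varepsilon_0$ or $\nu^2\varepsilon_0/\theta$. Hence

$$\mathbb E\sum_rc_r^2=O(1+\nu^2/\theta)\,\varepsilon_0.$$

Combining this with (2), (8) and (13), we conclude that

$$\|e\|_A^2-\mathbb E\|e^+\|_A^2=\mathbb E\sum_r\delta_r^2\ge\frac{\sigma\,\|e\|_A^2}{C\,(1+\nu^2n^{2^{-j}})}.$$

Iterating over independent epochs and applying (1) proves the theorem. ∎
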